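# Two Regions or Exponentially Many: NP-Hardness of Tie-Breaking in Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract—** Reverse search solves a (multi)parametric linear program (pLP) in time linear in the number of critical regions. For a degenerate problem, this number depends on the order in which the variables are lexicographically perturbed. We prove that, unless P = NP, no algorithm runs in time polynomial in the size of the data and the number of regions given by the best order.

For every $\varepsilon>0$, it is NP-hard to distinguish pLPs of size $L$ for which some order gives two regions from those for which every continuous optimiser has at least $2^{L^{1-\varepsilon}}$ affine pieces. No pLP needs more than $2^L$ pieces. For optimisers that may be discontinuous, we prove a gap of $6d$ against $2^{d^{1-\varepsilon}}$ on the $d$-dimensional cube. Both results concern the full, exact optimiser, with the parameter dimension part of the input.

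## I. INTRODUCTION

An explicit model predictive controller replaces on-line optimisation with a stored piecewise affine function of the state. For linear dynamics, polyhedral constraints and a linear cost, this function is an optimiser of the parametric linear program (pLP) [1]

$$\min_u\{-b^Tu \mid A^Tu\le Ex+c\},\tag{1}$$

which has parameter $x\in\mathbb R^d$, decision variable $u\in\mathbb R^m$ and $n$ constraints.

The solution can be exponentially large [2], so algorithms are judged against the size of their output. Jones and Maciejowski [3] showed that reverse search enumerates the critical regions using polynomially many linear programs per region, without storing those already visited. No algorithm that lists the regions can improve on this linear dependence.

When (1) has several optimal solutions, however, the algorithm chooses its own output. The regions counted in [3] are those of a lexicographically perturbed problem [4], and reordering the variables can change their number from two to an exponential (Section VII). The natural improvement of [3] would be a running time governed by the smallest solution, or at least by the best order.

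In this paper we show that this improvement is impossible unless P = NP. Let $L$ be the size of the data and let $d$ be part of the input. For every $\varepsilon>0$, the two cases in each row below are NP-hard to distinguish.

| | Some order gives | Pieces required |
|---|---|---|
| Theorem 3 | 2 regions | at least $2^{L^{1-\varepsilon}}$ by every continuous optimiser |
| Theorem 4 | at most $6d$ regions | at least $2^{d^{1-\varepsilon}}$ by every optimiser |

In the left-hand case, reverse search finishes in polynomial time if it is handed the right order. The right-hand bounds apply to any method, whatever the shape of its regions. Both exponents are optimal up to $\varepsilon$ for the classes of problems used.

Section II gives the required background. Section III encodes a Boolean formula as a polytope, which Sections IV and V turn into the two gaps. Section VI derives the consequences for algorithms and compares them with earlier work, and Section VII gives an example.

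## NOTATION

We write $[k]=\{1,\dots,k\}$, and $y_J$ for the subvector of $y$ indexed by $J$. The *size* of a rational linear system is the number of bits needed to list its non-zero coefficients and their positions. The size of (1) is $L$, so that $n,m,d\le L$.

## II. PRELIMINARIES

### A. Optimisers and Lexicographic Perturbation

As in [3], the feasible pairs $(x,u)$ form a polytope and the set $\mathcal X$ of feasible parameters is full-dimensional.

*Definition 1:* An *optimiser* is a function $u:\mathcal X\to\mathbb R^m$ such that $u(x)$ is optimal for every $x$. Its *pieces* are a smallest set of affine maps such that, at each $x$, one of them agrees with $u$.

Given an order of the components of $u$, lexicographic perturbation adds $\epsilon_0,\epsilon_0^2,\dots$ to the entries of $b$ in that order. For small $\epsilon_0>0$ the optimal solution is then unique. Among the solutions of (1), it maximises the first component, then the second, and so on. The resulting optimiser is continuous [4].

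The critical region of a basis is the set on which its affine map agrees with this optimiser. The full-dimensional critical regions, counted as sets, therefore correspond one-to-one to the pieces.

Let $N_{\rm lex}$, $N_{\rm cont}$ and $N_{\rm any}$ be the least numbers of pieces of a lexicographic, a continuous and an arbitrary optimiser respectively. Counting bases gives

$$N_{\rm any}\le N_{\rm cont}\le N_{\rm lex}\le 2^n\le 2^L.\tag{2}$$

All problems constructed below have $b=0$ and include the inequalities of $\mathcal X$ among their constraints.

*Remark 1:* The zero cost is only a convenience. Relaxing the constraints on $u$ by a common slack $t\in[0,1]$ and minimising $t$ gives a soft-constrained problem with the same three counts.

### B. Product Constraints

For $a,x\in[0,1]$, we write $p\doteq a\cdot x$ for McCormick's inequalities [5]:

$$0\le p\le a,\qquad p\le x,\qquad p\ge a+x-1.$$

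They are always satisfied by $p=ax$. They force $p=ax$ if either $a$ or $x$ lies in $\{0,1\}$.

### C. Expanders

We use the following result of Guruswami, Umans and Vadhan, with its error parameter set to $1/2$.

*Theorem 1 ([6]):* Fix $\delta>0$. For integers $\nu$ and $2\le r\le2^\nu$, there is a map $\Gamma:\{0,1\}^\nu\times[T]\to[M]$, computable in time polynomial in $\nu$, with

$$T=O\big((\nu\log r)^{1+1/\delta}\big),\qquad M\le T^2r^{1+\delta},$$

such that $|\Gamma(W\times[T])|\ge Tr/2$ for every set $W$ of $r$ words.

In particular $M\ge r/2$, and for each such $W$ some $t$ satisfies $|\Gamma(W,t)|\ge r/2$.

## III. SATISFIABILITY AS A POLYTOPE

Let $\varphi$ be a 3-CNF formula in the variables $\alpha_1,\dots,\alpha_\nu$. By adding unused variables, we assume that $\nu$ exceeds the number of clauses and any constant required below.

*Theorem 2:* Fix $\eta>0$. From $\varphi$ one can compute in polynomial time:

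- an integer $R\ge\nu$;
- a linear system of size at most $R^{1+\eta}$ that describes a non-empty polytope $Y$ in a unit cube;
- disjoint sets of coordinates $J_1,\dots,J_B$ (*blocks*) and $I_1,\dots,I_{B'}$ (*groups*).

Let $J$ be the union of the blocks, and call $y\in Y$ *spread* if it has at least $R$ positive coordinates in a single block. Then:

(a) Each block has at least $R$ coordinates, and they sum to one on $Y$. For every coordinate $y_i$, the complement $1-y_i$ is also a coordinate.

(b) If $\varphi$ is satisfiable, then $Y$ contains a 0/1 point.

(c) If $\varphi$ is unsatisfiable, then every point of $Y$ is spread.

(d) Two points of $Y$ that differ on $J$ differ on at least $R$ groups.

The proof uses local marginals in the manner of Sherali and Adams [7], and disjunctive lifting [8]. Creating a gap with a hash function that is injective on a small set is an idea used by Marx [9] (see also [10]). Umans [11] used dispersers for a similar purpose.

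### A. Local Consistency

Fix $\delta\in(0,1)$ with $(1+2\delta)/(1-\delta)<1+\eta$. Apply Theorem 1 with $r=\nu^\kappa$, where the constant integer $\kappa$ is large enough that

$$2\nu T^3\le r^\delta.\tag{3}$$

Round $M$ up to a power of two, so that $\nu TM\le r^{1+2\delta}$.

Build a Boolean circuit of fan-in at most two on the inputs $\alpha_1,\dots,\alpha_\nu$. For each $i\in[\nu]$, it has subcircuits that read only $\alpha_1,\dots,\alpha_i$ and compute, in binary,

$$H_{i,p}=\Big(\sum_{j\le i}2^{j-1}\alpha_j\Big)\bmod p,\qquad G_{i,t}=\Gamma(\alpha_1\cdots\alpha_i0\cdots0,\,t).$$

Here $p$ ranges over the first $2\nu r^2$ primes and $t$ over $[T]$. The *nodes of level $i$* are $\alpha_1,\dots,\alpha_i$ and the gates of these subcircuits.

A *register* is either a single node or the set of output nodes of one subcircuit. The $\nu T$ registers $G_{i,t}$ are called *tests*, and each has $M$ values.

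Let $S$ be a collection of at most five registers. A 0/1 assignment to its nodes is *legal* if it satisfies every gate equation and clause that involves only these nodes. Let $\mathcal K$ be the cone of non-negative weights $\mu_S(a)$ on legal assignments such that $\mu_S$ is the marginal of $\mu_{S'}$ whenever $S\subseteq S'$.

All the $\mu_S$ have the same total $\mu_\emptyset$, called the *mass*. Registers have $O(\log r)$ nodes, so $\mathcal K$ has size polynomial in $r$. A satisfying assignment gives a 0/1 point of $\mathcal K$ of mass one.

*Lemma 1:* If $\varphi$ is unsatisfiable and $\mu\in\mathcal K$ has positive mass, then some test has at least $r/2$ values of positive weight.

*Proof:* Call an assignment *possible* if its weight is positive. Restrictions of possible assignments are possible. A possible assignment also has a possible extension to any larger collection of at most five registers.

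Let $S$ have at most two registers. Say that $S$ *decodes level $i$* if there is a map $\psi$ from its possible assignments to $\{0,1\}^i$ with the following property: for each $j\le i$, every possible extension of $a$ to $S\cup\{\alpha_j\}$ gives $\alpha_j$ the value $\psi(a)_j$. This implies:

($*$) Every possible extension of $a$ by at most two registers gives each of its nodes of level $i$ the value that the circuit computes on $\psi(a)$.

For an extension by a single gate $g$, extend further to the inputs of $g$, then use legality and induction along the circuit. In the general case, add the node $g$ in question as a register of its own and restrict to $S\cup\{g\}$. Neither step needs more than five registers.

The empty collection decodes level 0. Suppose that a collection $S$ of at most one register decodes level $i$, and let $W$ be the image of $\psi$.

First, $i<\nu$. Otherwise, extending a possible $a$ to the variables of each clause in turn would show that $\psi(a)$ satisfies $\varphi$.

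If $|W|\ge r$, then by Theorem 1 some $G_{i,t}$ takes at least $r/2$ values on $W$. By ($*$) they are all possible, and we are done.

If $|W|<r$, then $S'=S\cup\{\alpha_{i+1}\}$ decodes level $i+1$ with image in $W'=W\times\{0,1\}$. Read as integers, the words of $W'$ have fewer than $2r^2$ positive differences, each with fewer than $\nu$ prime factors. One of the listed primes $p$ divides none of them, so $H=H_{i+1,p}$ is injective on $W'$.

For $j\le i+1$, any possible assignment of $\{H,\alpha_j\}$ extends to $S'\cup\{H,\alpha_j\}$. By ($*$), both registers then carry their values on a common word of $W'$. This word is determined by the value of $H$, so $\{H\}$ decodes level $i+1$.

Since level $\nu$ cannot be reached, the case $|W|\ge r$ eventually occurs. ■

### B. Lifting and Encoding

*Proof of Theorem 2:* Let $\Sigma$ be the set of pairs $(G,a)$ of a test and one of its values, and put $s=|\Sigma|\le r^{1+2\delta}$. Let $k$ be a constant to be fixed below, and set $R=\lceil r^{(1-\delta)k}\rceil$.

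For each word $\sigma$ over $\Sigma$ of length at most $k$, introduce a vector $\mu^\sigma\in\mathcal K$. The vector of the empty word has mass one. For every $\sigma$ of length less than $k$ and every test $G$, require that

$$\mu^\sigma=\sum_a\mu^{\sigma(G,a)},\tag{4}$$

and that $\mu^{\sigma(G,a)}$ give weight zero to all values of $G$ other than $a$. All coordinates then lie in $[0,1]$.

Let $J$ consist of the masses $y_\sigma$ of the words of length $k$. Two words are in the same block if they have the same sequence of tests. There are $(\nu T)^k$ blocks. Each has $M^k\ge R$ coordinates, which sum to one by (4).

If $\varphi$ is satisfiable, take the 0/1 point $\mu$ of a satisfying assignment. Set $\mu^\sigma=\mu$ if all values listed in $\sigma$ are correct for that assignment, and $\mu^\sigma=0$ otherwise. This gives (b).

If $\varphi$ is unsatisfiable, Lemma 1 and (4) show that each word of positive mass and length less than $k$ has at least $r/2$ one-letter extensions of positive mass. At least $(r/2)^k$ coordinates in $J$ are therefore positive. By (3), some block contains at least $(r/(2\nu T))^k\ge r^{(1-\delta)k}$ of them, which gives (c).

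Test this system for feasibility by linear programming. If it is infeasible, then $\varphi$ is unsatisfiable, and we replace the system by the equations $y_\sigma=M^{-k}$ on $J$. Their solution is spread.

To obtain (d), identify $\Sigma$ with $\{0,\dots,s-1\}$ and consider the polynomial

$$f_y(t_1,\dots,t_k)=\sum_{\sigma\in\Sigma^k}y_\sigma t_1^{\sigma_1}\cdots t_k^{\sigma_k}.$$

Evaluate it on the grid $[2s]^k$ by substituting one variable at a time. Each of the $k$ stages computes at most $(2s)^k$ numbers. Each number is a combination of $s$ numbers of the previous stage, with positive integer coefficients at most $(2s)^s$. All of them lie in $[0,2^\lambda-1]$ for some $\lambda=O(ks\log s)$, and they are integers if $y_J$ is a 0/1 vector.

Write each number as $\sum_{i<\lambda}2^iy_i$, using $\lambda$ new coordinates in $[0,1]$, and add the linear equations of the computation. Every previous solution extends to a new one, and 0/1 solutions extend to 0/1 solutions.

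A group consists of the $\lambda$ coordinates of one final value of $f_y$. A non-zero polynomial of degree less than $s$ in each variable is non-zero at no fewer than $(s+1)^k\ge R$ grid points, by induction on the number of variables. Applying this to $f_y-f_{y'}$ proves (d). Adding all complements as further coordinates completes (a).

For fixed $k$, the total size is $O(s^kr^C)=O(r^{(1+2\delta)k+C})$, where $C$ does not depend on $k$. By the choice of $\delta$, a large enough $k$ makes this at most $R^{1+\eta}$ and gives $R\ge\nu$. ■

## IV. CONTINUOUS OPTIMISERS

The pLP of this section asks the optimiser to choose a point $y\in Y$. Each positive coordinate in $J$ forces a kink, and at a 0/1 point all the kinks can lie on one hyperplane. Further constraints make it expensive to vary $y$ with the parameter.

### A. Construction

The parameter is $x=(\tau,\xi,\xi',z)$, and $\mathcal X=\mathcal X_0\times[0,1]^{B'}$, where

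$$\mathcal X_0=\Big\{(\tau,\xi,\xi')\ \Big|\ \sum_{\beta=1}^B\tau_\beta\le1,\quad 0\le\xi_j,\xi'_j\le\tau_\beta\ \text{ for } j\in J_\beta\Big\}.$$

The decision variables are $y\in Y$, scalars $v,\theta\in[0,1]$ and vectors $q,w,p,p'$. For all $i\in I_l$ and $j\in J_\beta$, they satisfy

$$q_i\doteq y_i\cdot z_l,\tag{5}$$

$$0\le w_j\le y_j,\qquad y_j+\xi_j+\xi_j'-2\le w_j\le\min(\xi_j,\xi'_j)+1-\tau_\beta,\tag{6}$$

$$p_j\doteq y_j\cdot\xi_j,\qquad p'_j\doteq y_j\cdot\xi'_j,\qquad v\le\min(\mathbf 1^Tp,\mathbf 1^Tp'),\qquad |w_j-v|\le2-y_j-\theta.\tag{7}$$

These are linear inequalities. Every $x\in\mathcal X$ is feasible: take any $y\in Y$, exact products, $v=\theta=0$ and $w_j=y_j\min(\xi_j,\xi'_j)$.

*Lemma 2:* If $\varphi$ is satisfiable, then some order gives exactly two critical regions.

*Proof:* Let $y^*$ be a 0/1 point of $Y$. It has a single one in each block. Put $h=\sum_{j\in J}y^*_j\xi_j$ and $h'=\sum_{j\in J}y_j^*\xi'_j$, both of which lie in $[0,1]$. Consider

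$$y=y^*,\qquad\theta=1,\qquad v=\min(h,h'),\qquad w_j=y_j^*v,$$

with exact products. Constraints (5) and (7) hold, as does (6) when $y^*_j=0$. If $y^*_j=1$ and $j\in J_\beta$, then $\xi_j\le h\le\xi_j+1-\tau_\beta$, and likewise for $h'$. Hence (6) holds in this case too.

Place first the coordinates that equal one in $y^*$, then $\theta$, then $v$. The solution above is feasible for every $x$, so the lexicographic optimiser sets those coordinates and $\theta$ to one. Since complements are included, $y=y^*$.

The products are now exact, and (7) gives $v\le\min(h,h')$, which is attained. Finally, (6) and (7) force $w_j=y_j^*v$. The two regions are $h\le h'$ and $h\ge h'$. ■

### B. Lower Bound

*Lemma 3:* Let $Q=\{(a,a',aa')\mid a,a'\in\{0,1\}\}$. An affine subspace of dimension $2R$ contains at most $3^R$ points of $Q^R$.

*Proof:* We claim that a non-empty subset of $Q^R$ of affine dimension $e$ has at most $\prod_j(e_j+1)$ points, for some integers $e_1,\dots,e_R\ge0$ with sum at most $e$.

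Suppose that the first factor takes $e_1+1$ values. The points of $Q$ are affinely independent, so the projection onto this factor has dimension $e_1$, and each fibre has dimension at most $e-e_1$. Induction applied to the largest fibre proves the claim.

For $e\le 2R$, the inequality of arithmetic and geometric means bounds the product by $3^R$. ■

*Lemma 4:* Let $u$ be a continuous optimiser with $N<(4/3)^R$ pieces. Then for more than half of all $z\in\{0,1\}^{B'}$, the $y$-part of $u(0,0,0,z)$ is not spread.

*Proof:* Call a piece *active at $z$* if it agrees with $u(\cdot,z)$ on a non-empty open subset of $\mathcal X_0$. Call it *moving* if its $y_J$-part has a non-zero derivative in some direction $e$ of the space of $(\tau,\xi,\xi')$. Fix one such $e$ for each moving piece.

Suppose that a moving piece is active at $z$. A small step along $e$ within the open set gives two points of $Y$ that differ on $J$. By (d), at least $R$ groups $I_l$ contain a coordinate $i$ with $\partial_ey_i\ne0$. Since $z_l\in\{0,1\}$, constraint (5) gives $q_i=z_ly_i$ on the open set, and so

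$$z_l=\partial_eq_i/\partial_ey_i.$$

The right-hand side depends only on the piece. A moving piece is therefore active at no more than a fraction $2^{-R}$ of all $z$. As $N2^{-R}<1/2$, more than half of all $z$ have no active moving piece. Fix such a $z$.

By continuity, each piece agrees with $u(\cdot,z)$ on a closed subset of $\mathcal X_0$. For an inactive piece this set is nowhere dense. The sets of the active pieces thus have a closed and dense union, which must be $\mathcal X_0$. It follows that $y_J$ takes finitely many values on the connected set $\mathcal X_0$, and hence is constant.

Suppose that $y_j>0$ on a set $J^+\subseteq J_\beta$ of $R$ indices. Consider the $4^R$ points of $\mathcal X_0$ with $\tau_\beta=1$, with $\xi_j,\xi'_j\in\{0,1\}$ for $j\in J^+$, and with all other entries zero. At these points, (6) forces

$$\xi_j\xi'_j=w_j/y_j,\qquad j\in J^+.$$

Where a given piece agrees with $u$, the vectors $(\xi_j,\xi_j',\xi_j\xi'_j)_{j\in J^+}$ therefore lie on the graph of an affine map of $2R$ variables. By Lemma 3, the piece serves at most $3^R$ of the points. Hence $N\ge(4/3)^R$, a contradiction. ■

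*Theorem 3:* For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish pLPs with $N_{\rm lex}\le2$ from pLPs with $N_{\rm cont}\ge2^{L^{1-\varepsilon}}$. This holds even if $b=0$ and $\mathcal X$ is given by inequalities.

*Proof:* Use Theorem 2 with $\eta=\varepsilon/2$. The construction adds a bounded number of small coefficients per coordinate of $Y$, so $L\le R^{1+\varepsilon}$ for large $\nu$.

If $\varphi$ is satisfiable, Lemma 2 applies. Otherwise every point of $Y$ is spread, and Lemma 4 gives $N_{\rm cont}\ge(4/3)^R\ge2^{L^{1-\varepsilon}}$. ■

## V. ARBITRARY OPTIMISERS

A discontinuous optimiser could evade Lemma 4 by jumping to a different $y$ for each block. We now test all blocks at once, using only the vertices of a cube.

### A. Construction

The parameter is $(\xi,z)\in[0,1]^J\times[0,1]^R$, with $z$ indexed by $l\in\{0,\dots,R-1\}$. Thus $d=|J|+R$ and $BR\le d\le2R^{1+\eta}$.

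The variables include $y\in Y$ and, for $j,k\in J$, numbers $g_{jk}\in[0,1]$ together with their complements. We require $g_{jj}=y_j$, and $g_{jk}=0$ for distinct $j,k$ in one block. For all $j,k,l$, impose

$$p_{jk}\doteq g_{jk}\cdot\xi_k,\qquad q_{jkl}\doteq g_{jk}\cdot z_l,\tag{8}$$

$$0\le w_{jl}\le Bz_l,\qquad|w_{jl}-v_j|\le y_j/3+B(1-z_l),\tag{9}$$

where $v_j$ abbreviates $\sum_kp_{jk}$.

The remaining constraints serve only to guide the lexicographic optimiser. Introduce $\theta,\rho_i,\gamma_i\in[0,1]$ for $0\le i<3BR$, and abbreviate

$$h=\sum_{j\in J}p_{jj},\qquad\omega_l=\frac13\sum_{i\equiv l\ (\mathrm{mod}\ R)}\gamma_i.$$

Impose

$$\sum_i\rho_i\le3Rh,\qquad\gamma_i\le\min(\rho_i,z_{i\bmod R}),\tag{10}$$

$$w_{jl}\le By_j,\qquad|w_{jl}-\omega_l|\le B(2-y_j-\theta).\tag{11}$$

Every parameter is feasible: take any $y\in Y$, a diagonal $g$, exact products, $w_{jl}=v_jz_l$, and $\theta,\rho,\gamma$ equal to zero.

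*Lemma 5:* If $\varphi$ is satisfiable, then some order gives at most $6d$ critical regions.

*Proof:* Let $y$ be a 0/1 point of $Y$, and take $g_{jk}=y_jy_k$ with exact products. Then $h=\sum_{j\in J}y_j\xi_j\in[0,B]$ and $v_j=y_jh$. Set

$$\theta=1,\quad\rho_i=\min\big(1,\max(0,3Rh-i)\big),\quad\gamma_i=\min(\rho_i,z_{i\bmod R}),\quad w_{jl}=y_j\omega_l.$$

The $\rho_i$ sum to $3Rh$, so (10) holds. Each residue class has $3B$ indices, so $0\le\omega_l\le Bz_l$. This gives (11) and the first part of (9).

Let $S_l=\sum_{i\equiv l}\rho_i$. The sequence $\rho$ is non-increasing and lies in $[0,1]$, so

$$S_0\ge\dots\ge S_{R-1}\ge S_0-1.$$

The mean of the $S_l$ is $3h$, and therefore $|S_l/3-h|\le1/3$. For $i\equiv l$ we also have $0\le\rho_i-\gamma_i\le1-z_l$, so $|\omega_l-S_l/3|\le B(1-z_l)$. The second part of (9) follows.

Place first those entries of $y$, $g$ and their complements that equal one. Follow them with $\theta$, then $\rho_0,\rho_1,\dots$, then the $\gamma_i$. In the solution above, each takes the largest value permitted by its bounds and (10), given its predecessors. Constraints (8), (9) and (11) then fix the other variables, so this solution is the lexicographic optimiser.

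On each slab $i\le3Rh\le i+1$, the only kink is the one in $\gamma_i$. There are thus at most $6BR\le6d$ pieces. ■

### B. Lower Bound

The next proof ends with the counting argument of Kővári, Sós and Turán [12].

*Lemma 6:* For an affine map $a$, let $F$ be the set of vertices $(\xi,z)$ of the cube at which $a$ is feasible and its $y$-part is spread. Then $F$ contains at most a fraction $2^{(1-R)/2}$ of the vertices.

*Proof:* Fix distinct $z,z'\in\{0,1\}^R$, labelled so that $z_l=1$ and $z'_l=0$ for some $l$. Let $\Xi$ be the set of $\xi$ for which both $(\xi,z)$ and $(\xi,z')$ are in $F$. We show that $\Xi$ has density at most $2^{-R}$, and may assume that it is non-empty.

For $\xi,\tilde\xi\in\Xi$, the fact that $a$ is affine gives

$$\Delta:=a(\xi,z)-a(\tilde\xi,z)=a(\xi,z')-a(\tilde\xi,z').$$

At $z'$, constraints (8) and (9) force $q_{jkl}=w_{jl}=0$, so $\Delta q_{jkl}=\Delta w_{jl}=0$. At $z$, they force $q_{jkl}=g_{jk}$ and $|w_{jl}-v_j|\le y_j/3$. Hence $g$, and with it $y_J$, is the same at all points of $\Xi\times\{z\}$, and

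$$|\Delta v_j|\le2y_j/3.\tag{12}$$

Choose a set $J^+$ of $R$ indices in one block with $y_j>0$. At a vertex we have $v_j=\sum_kg_{jk}\xi_k$. If $\xi$ and $\tilde\xi$ agree outside $J^+$, then $\Delta v_j=y_j(\xi_j-\tilde\xi_j)$ for $j\in J^+$, and (12) gives $\xi=\tilde\xi$. This proves the bound on the density of $\Xi$.

Now draw $\xi,z,z'$ independently and uniformly. If $F$ has density $\chi$, the Cauchy–Schwarz inequality gives

$$\chi^2\le\Pr\big[(\xi,z)\in F\text{ and }(\xi,z')\in F\big]\le\Pr[z=z']+2^{-R}=2^{1-R}.\qquad■$$

*Theorem 4:* For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish pLPs with $N_{\rm lex}\le6d$ from pLPs with $N_{\rm any}\ge2^{d^{1-\varepsilon}}$. This holds even if $b=0$, $\mathcal X=[0,1]^d$ and $L$ is polynomial in $d$.

*Proof:* Use Theorem 2 with $\eta=\varepsilon$. If $\varphi$ is satisfiable, Lemma 5 applies. Otherwise every point of $Y$ is spread. By Lemma 6, covering the vertices then takes at least $2^{(R-1)/2}$ pieces. Since $d^{1-\varepsilon}\le2R^{1-\varepsilon^2}$, this exceeds $2^{d^{1-\varepsilon}}$ for large $\nu$. ■

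## VI. COMPLEXITY

### A. Time Complexity

*Corollary 1:* Suppose that P ≠ NP, and consider an algorithm that lists the pieces of an optimiser of any given pLP.

(i) Its running time is not bounded by a polynomial in $L$ and $N_{\rm lex}$.

(ii) If its optimisers are continuous, its running time is not polynomial in $L$ even on problems with $N_{\rm lex}\le2$.

*Proof:* Run the algorithm on the pLP of Theorem 4 for (i), or of Theorem 3 for (ii). Stop it at the supposed time bound for $N_{\rm lex}=6d$ or $2$ respectively, which is polynomial in $\nu$. It finishes if $\varphi$ is satisfiable. Otherwise its output is too long for it to finish. This decides satisfiability in polynomial time. ■

### B. Tie-Breaking Rules

One might hope to choose a good optimiser without enumerating it. Define a *rule* to be a polynomial-time algorithm that, given a pLP and a rational $x\in\mathcal X$, returns $u(x)$ for some optimiser $u$ determined by the pLP. This includes any polynomial-time heuristic for choosing the order, as well as the minimum-norm selection of [13].

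*Corollary 2:* Suppose that NP ≠ RP, and let $\varepsilon\in(0,1)$.

(i) Every rule produces at least $2^{d^{1-\varepsilon}}$ pieces on infinitely many of the pLPs of Theorem 4 with $N_{\rm lex}\le6d$.

(ii) Every rule with continuous optimisers produces at least $2^{L^{1-\varepsilon}}$ pieces on infinitely many pLPs with $N_{\rm lex}\le2$.

*Proof:* Suppose otherwise. For (i), evaluate the rule at a random vertex of the cube. For (ii), use the pLP of Theorem 3 and evaluate at $(0,0,0,z)$ for a random 0/1 vector $z$. Accept if the returned $y$ is not spread.

An unsatisfiable formula is never accepted. A large satisfiable formula is accepted with probability above $1/2$. In case (i) this follows from Lemma 6, because $2^{d^{1-\varepsilon}}2^{(1-R)/2}<1/2$. In case (ii) it follows from Lemma 4. Hence NP = RP. ■

### C. Sharpness

By (2), the exponent $1-\varepsilon$ in Theorem 3 cannot be raised above one. The same holds for the problems of Theorem 4. Choosing a feasible $u$ at each vertex and interpolating over the standard triangulation of the cube gives $N_{\rm cont}\le d!\le2^{d\log_2d}$.

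The number two in Theorem 3 cannot be lowered unless P = NP. When $b=0$ and $\mathcal X$ is given by inequalities, Farkas' lemma reduces the existence of a one-piece optimiser to a single linear program [14].

We do not know whether $6d$ in Theorem 4 can be replaced by a constant. The theorems also do not address fixed $d$, approximate optimisers, or the storage of only some components of $u$.

### D. Comparison to Existing Results

Murty [2] gave pLPs with exponentially many regions. Black and Xue [15] recently found a linear program for which every direction of cost variation gives exponentially many solutions. Such examples show that the output can be large, whereas our satisfiable instances have a very small output that is hard to find.

Avis, Bremner and Seidel [16] showed that perturbation can make vertex enumeration super-polynomial in the true output size. Unless P = NP, there is no output-polynomial enumeration of the vertices of unbounded polyhedra [17] or of projections of polytopes [18]. For (1), these results concern the pieces of the value function, which may be far fewer than those of any optimiser. They leave open a running time polynomial in $N_{\rm any}$, $N_{\rm cont}$ or $N_{\rm lex}$. Corollary 1 excludes all three.

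The closest hardness result known to us is that of Bertsimas and Caramanis [19], who showed that choosing the best two constant decisions in a robust linear program is NP-hard. That result does not exclude finding a solution with a few more pieces. Exponential gaps are known for counting the regions of a given ReLU network [20], where there is no function to choose. In form, our theorems resemble the result of Atserias and Müller [21] that short resolution proofs are hard to find even approximately.

## VII. EXAMPLE

The effect of the order can be seen without any formula. For $R\ge2$, use the construction of Section IV with one block, no groups, and

$$Y=\Big\{(y,t)\ \Big|\ \sum_{j=1}^Ry_j=1,\quad0\le t\le y_j\ \text{ for } j\in[R]\Big\}.$$

This pLP has $O(R)$ constraints.

An order beginning $y_1,\theta,v$ gives $y_1=1$, $t=0$ and $w_1=v=\min(\xi_1,\xi'_1)$. There are two critical regions.

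An order beginning $t,w_1,\dots,w_R$ gives $y_j=1/R$ and

$$w_j=\min\big(1/R,\ \xi_j+1-\tau,\ \xi'_j+1-\tau\big).$$

Near $\tau=1$, each of the three terms can be the strict minimum, independently for each $j$. There are therefore at least $3^R$ regions, which is more than $10^{14}$ for $R=30$.
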